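\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}
\newcommand{\LP}{{L_2(\Pi)}}

\title{A quadratic rank barrier for spectral norm estimation\\ in fixed design trace regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $m\times m$ matrix of rank at most $r$ from $n$ linear measurements with Gaussian noise of known variance $\sigma^2$. The design matrices have average squared Frobenius norm at most $m^2$. Lounici obtained a spectral norm bound that does not depend on $r$ under an incoherence condition, which a deterministic design can meet only if $n$ is at least of order $\min(r^2m,m^2)$. We prove that, up to logarithmic factors, this sample size is necessary for every deterministic design and every estimator: if $n\le m^2/2$, the minimax spectral norm error is at least of order
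$$\sigma\sqrt{m/n}+\sigma rm/(n\log^{9/2}m).$$
For $n\ge Crm$, the nuclear norm penalized estimator attains this rate, up to the logarithm, on a suitable design. We obtain the analogous rates for all Schatten norms of index $q\ge2$. A random design gives the rate $\sigma\sqrt{m/n}$ as soon as $n\ge Crm$, so randomization improves on all deterministic designs by a factor that can reach $\sqrt r$, up to logarithms. The proof rests on a method for imitating a fixed matrix of high rank by a random matrix of low rank.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62C20, 62H12; secondary 62K05, 60B20.

\noindent\textbf{Keywords:} trace regression, spectral norm, minimax lower bound, incoherence, optimal design, noncommutative Khintchine inequality.

\section{Introduction}

Suppose that we observe pairs $(X_i,Y_i)$ with
\begin{equation}\label{model}
Y_i=\langle X_i,A_0\rangle+\xi_i,\qquad i=1,\dots,n,
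\end{equation}
where $\langle A,B\rangle=\tr(A^\top B)$ and the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design $X_1,\dots,X_n\in\R^{m\times m}$, $m\geq 2$. The noise level $\sigma>0$ is known. The unknown matrix $A_0$ belongs to
$$\mathcal A(r)=\{A\in\R^{m\times m}:\ \rank(A)\le r\},\qquad 1\le r\le m .$$
We write $\|\cdot\|_q$ for the Schatten norms, so that $q=1,2,\infty$ give the nuclear, Frobenius and spectral norms. As in \cite{KLT,Lou}, we put
$$\langle A,B\rangle_\LP=\frac1n\sum_{i=1}^n\E\big(\langle A,X_i\rangle\langle B,X_i\rangle\big).$$
We are mainly interested in deterministic designs, for which the expectation can be dropped. Multiplying the design by a large number would remove the noise, so we compare designs under the constraint
\begin{equation}\label{energy}
\frac1n\sum_{i=1}^n\|X_i\|_2^2\le m^2 .
\end{equation}

\textbf{Example 1: Sign designs.} The entries of the $X_i$ are $\pm1$. In compressed sensing such a design is drawn once and then used for all signals. For $n\ge Crm$, most draws give the optimal Frobenius rate $\sigma\sqrt{rm/n}$ on the whole class $\mathcal A(r)$ \cite{CP}.

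\medskip
\textbf{Example 2: Orthogonal measurements.} Each $X_i/\sqrt m$ is an orthogonal matrix taken from a fixed list, possibly with repetitions. This is a real analogue of tomography with an incomplete set of Pauli observables.

\medskip
\textbf{Example 3: Rank one measurements and column masks.} Here $X_i=a_ib_i^\top$ with $|a_i|=|b_i|=\sqrt m$. When $n\ll m^2$, these designs are far from being isometric, even on matrices of rank one.

\medskip
Koltchinskii, Lounici and Tsybakov \cite{KLT} introduced the estimator
\begin{equation}\label{est}
\hat A^\lambda\in\operatorname*{argmin}_{A\in\R^{m\times m}}\Big\{\|A\|_\LP^2-\frac2n\sum_{i=1}^nY_i\langle X_i,A\rangle+\lambda\|A\|_1\Big\},
\end{equation}
which is the matrix Lasso when the design is deterministic. Lounici \cite{Lou} proved that its spectral norm error does not grow with $r$ if a certain coherence of the design is of order $1/r$. In our normalization this rank-free rate is $\sigma\sqrt{m/n}$. For a deterministic design, however, his condition forces $n\gtrsim\min(r^2m,m^2)$ (Proposition \ref{welch}), although $\mathcal A(r)$ has dimension at most $2rm$. One may hope that a better analysis, a better estimator or a better design would remove the extra factor $r$.

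We show that none of these can do so, except for logarithmic factors. First, for \emph{every} deterministic design satisfying \eqref{energy} with $n\le m^2/2$, and every estimator $\hat A$, there is $A_0\in\mathcal A(r)$ such that, with probability bounded away from zero,
\begin{equation}\label{main}
\|\hat A-A_0\|_\infty\ \ge\ c\,\sigma\left(\sqrt{\frac mn}+\frac{rm}{n\log^{9/2}m}\right).
\end{equation}
Hence the rank-free rate requires $n\gtrsim\min(r^2m/\log^9m,\,m^2)$. If $r\ge C\log^8m$, the second term is already a lower bound for the estimation of a single bilinear form $x^\top A_0y$. Second, when $n\ge Crm$, the estimator \eqref{est} attains \eqref{main}, up to the logarithm, on most sign designs. Third, the barrier disappears if the sign design is random and the probability of error is computed over its draw. Then $n\ge Crm$ suffices for the rank-free rate. The two upper bounds follow from standard arguments. The lower bound is the main contribution.

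Conditions of the type $n\gtrsim r^2m$ also appear in the spectral norm bounds of Xia \cite{Xia} and of Carpentier and Kim \cite{CK}. A remainder of order $\sigma rm/n$ appears in the de-biased estimator of Cai, Liang and Rakhlin \cite{CLR}. These are upper bounds for particular procedures. For Gaussian designs, St\"oger and Zhu \cite{SZ} removed a quadratic dependence on the rank from the analysis of gradient descent by using the independence of the design and the target. The known minimax lower bounds \cite{RT,KLT,Lou} come from packing arguments, which in the spectral norm give only the first term of \eqref{main}.

The closest lower bounds that we know concern sparse vectors. Cai and Guo \cite{CG} found a second order term in sparse regression with a random design of unknown covariance. Chen, Li, Tian and Zhu \cite{CLTZ} showed that sup-norm recovery needs a sample size quadratic in the sparsity when both signal and noise may depend on the design. In \eqref{main} the design is arbitrary and known, the noise is independent of it, and $A_0$ is exactly of low rank. That conditioning on an ancillary design can be costly was stressed, in a semiparametric problem, by Robins and Ritov \cite{RR}.

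The idea of the proof is the following. The null space of the design contains a matrix $S-B$, where $S$ is large and has rank one, while $B$ is smaller but has high rank. Thus $S$ cannot be distinguished from $B$. This would suffice for approximately low rank matrices, but $B\notin\mathcal A(r)$. We construct random matrices $Z,Z'$ of low rank such that $Z+B$ and $Z'$ generate almost the same data. Then $Z+S$ and $Z'$ are both in $\mathcal A(r)$ and cannot be told apart. Two-prior arguments with matched moments go back to \cite{LNS,CL}. The usual way to analyze them is a comparison with pure noise, which fails here because both mixtures are far from pure noise. We match cumulants along a path of priors instead, and bound the derivative of the law of the data along this path.

Section \ref{s2} collects notation and relates incoherence to sample size. Section \ref{s3} contains a general lower bound, valid for any design. In Section \ref{s4} we state the optimal rates. The remaining proofs are in Section \ref{s5}.

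\section{Tools and preliminary result}\label{s2}

The letters $c,C$ denote positive absolute constants whose values may change. We write $|x|$ for the Euclidean norm, $e_j$ for the canonical basis vectors, $\preceq$ for the positive semidefinite order, and $\TV(\P,\P')=\sup_E|\P(E)-\P'(E)|$. If $W$ is a random matrix independent of the design and the noise, $\P_W$ is the law of the data when $A_0=W$. Set
$$\mathbf M=\frac1n\sum_{i=1}^n\xi_iX_i,\qquad \Xi=\frac{\sqrt n}{\sigma}\,\mathbf M .$$
Throughout, $L$ is the smallest even integer with $2^L\ge16m^3$, and $p=2L+2$. Both are of order $\log m$. For a random matrix $W$ we put
$$\|W\|_{\infty,p}=(\E\|W\|_\infty^p)^{1/p}.$$

Let $\kappa_1$ and $\kappa_1'$ be the infimum and the supremum of $\|xy^\top\|_\LP$ over unit vectors $x,y$. The coherence introduced in \cite{Lou} is
$$\rho=\sup\big\{|\langle A,B\rangle_\LP|:\ \|A\|_1=\|B\|_1=1,\ \langle A,B\rangle=0\big\},$$
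and Theorem 1 of that paper assumes $\rho\le\kappa_1^2/(11\alpha r)$ for some $\alpha>1$. The next statement is a matrix version of the Welch bound \cite{Wel}.

\begin{proposition}\label{welch}
Suppose that all $X_i$ lie in a fixed subspace $\mathcal R$ of dimension $N\le m^2/2$. If $\kappa_1>0$ and $\rho\le\kappa_1^2/(11r)$, then $N\ge20r^2m$.
\end{proposition}

\begin{proof}
Let $P_{\mathcal R}$ be the orthogonal projector onto $\mathcal R$. The numbers $\|P_{\mathcal R}(e_ie_j^\top)\|_2^2$ add up to $N$, so one of them is at most $N/m^2$. For this pair $(i,j)$, the matrix $\Delta=e_ie_j^\top-P_{\mathcal R}(e_ie_j^\top)$ satisfies $\|\Delta\|_\infty\ge\Delta_{ij}\ge1/2$ and $\|\Delta\|_1\le1+\sqrt{N/m}$. Let $x,y$ be its leading singular vectors. Then
$$0=\langle\Delta,xy^\top\rangle_\LP\ge\kappa_1^2\|\Delta\|_\infty-\rho\|\Delta\|_1 .$$
Hence $1+\sqrt{N/m}\ge11r/2$, and the claim follows.
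\end{proof}

We will use the noncommutative Khintchine inequality \cite{LPP,Buc} in the Schatten norm of index $p$. Since $(m^3)^{1/p}\le2$, it gives the following. If the $\zeta_i$ are independent standard Gaussian variables and the fixed matrices $M_i$ have at most $m^3$ rows and columns, then
\begin{equation}\label{nck}
\Big\|\sum_i\zeta_iM_i\Big\|_{\infty,p}\le C\sqrt p\,\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|_\infty^{1/2},\Big\|\sum_iM_i^\top M_i\Big\|_\infty^{1/2}\Big\}.
\end{equation}

For an array $(M_{abij})$, we denote by $M_{ai|bj}$ the matrix with rows indexed by $(a,i)$ and columns by $(b,j)$, and similarly for the other splittings of the indices. We call these matrices flattenings. Let $a,b\le m^2$ and $i,j\le m$, let $u,v$ be independent standard Gaussian vectors in $\R^m$, and put $W_{ab}=\sum_{i,j}M_{abij}u_iv_j$. Then
\begin{equation}\label{nck2}
\|W\|_{\infty,p}\le Cp\,\max\big\{\|M_{a|bij}\|_\infty,\|M_{aij|b}\|_\infty,\|M_{ai|bj}\|_\infty,\|M_{aj|bi}\|_\infty\big\}.
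\end{equation}
This is the iterated inequality of Haagerup and Pisier \cite{HP}. To obtain it, apply \eqref{nck} in $v$ given $u$. The two terms of the maximum are the norms of block matrices that are linear in $u$, and \eqref{nck} applies to them again.

\section{General lower bounds}\label{s3}

In this section the design is arbitrary, random or not. The priors are built from the following curves, whose construction is given in Section \ref{s51}.

\begin{lemma}\label{path}
Let $s_0=1/(4L)$. There are smooth functions $t_1,\dots,t_L:[0,s_0]\to[-1,1]$ such that
$$\sum_{l=1}^L\dot t_l=1,\qquad\sum_{l=1}^L\dot t_l\,t_l^j=0\quad(1\le j\le L-1),\qquad\sum_{l=1}^L\int_0^{s_0}|\dot t_l(s)|\,ds\le2 .$$
\end{lemma}

Our first theorem says that a shift by a fixed matrix $B$, of any rank, can be imitated by changing the law of a random matrix of rank at most $L$.

\begin{theorem}\label{imit}
Let $F,G\in\R^{m\times k}$ with $k\le m^2$, and let $\omega>0$ satisfy $\|F^\top\Xi G\|_{\infty,p}\le\omega$. Let $g_1,\dots,g_L$ be independent standard Gaussian vectors in $\R^k$, and set
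$$\gamma=\frac{\sigma}{4\omega\sqrt n},\qquad Z_s=\gamma\sum_{l=1}^Lt_l(s)\,Fg_lg_l^\top G^\top,\qquad B=s_0\gamma FG^\top .$$
Then $\rank(Z_s)\le L$, $\E Z_{s_0}=\E Z_0+B$, and
$$\TV\big(\P_{Z_{s_0}},\P_{Z_0+B}\big)\le\frac1{16m}.$$
\end{theorem}

\begin{proof}
The first two claims follow from the definition and from $\sum_l\dot t_l=1$. For the third one, we condition on the design. Put $\zeta=(\xi_i/\sigma)_{i\le n}$ and
$$Q(w)=\frac\gamma\sigma\sum_{i=1}^nw_i\big(F^\top X_iG+G^\top X_i^\top F\big).$$
Let $V_s$ be the vector $(Y_i/\sigma)_{i\le n}$ when the parameter is $Z_s+(s_0-s)\gamma FG^\top$. We have to compare the laws of $V_0$ and $V_{s_0}$. Fix $w\in\R^n$ and write $Q=Q(w)$, a symmetric matrix. Then
$$w^\top V_s=\frac12\sum_lt_l\,g_l^\top Qg_l+\frac{s_0-s}2\tr Q+w^\top\zeta .$$
Diagonalizing $Q$, we find that $\phi_s(w)=\E e^{\ii w^\top V_s}$ satisfies
\begin{gather}
\phi_s(w)=\exp\Big(-\frac{|w|^2}2+\ii\,\frac{s_0-s}2\tr Q\Big)\prod_l\det(I-\ii t_lQ)^{-1/2},\notag\\
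\E\big[g_lg_l^\top e^{\ii w^\top V_s}\big]=(I-\ii t_lQ)^{-1}\phi_s(w),\label{tilt}
\end{gather}
where the principal square root is taken for each eigenvalue. Therefore
$$\frac{\partial_s\phi_s(w)}{\phi_s(w)}=\frac12\sum_l\dot t_l\tr\big[\ii Q(I-\ii t_lQ)^{-1}\big]-\frac\ii2\tr Q .$$
Insert the identity $(I-\ii tQ)^{-1}=\sum_{j=0}^{L-1}(\ii tQ)^j+(\ii tQ)^L(I-\ii tQ)^{-1}$. By Lemma \ref{path}, the term $j=0$ cancels $\frac\ii2\tr Q$ and the terms $1\le j\le L-1$ vanish. Using \eqref{tilt} for the remainder, we get
\begin{equation}\label{deriv}
\partial_s\phi_s(w)=\frac12\sum_l\dot t_l\,t_l^L\ \E\big[g_l^\top Q(\ii w)^{L+1}g_l\ e^{\ii w^\top V_s}\big].
\end{equation}

We now transfer the polynomial factor in \eqref{deriv} to the noise. The entries of $Q(\zeta)^{L+1}$ are homogeneous polynomials of degree $L+1$. Let $H(\zeta)$ be the matrix obtained by replacing each monomial $\prod_i\zeta_i^{a_i}$ by $\prod_i\mathrm{He}_{a_i}(\zeta_i)$, where $\mathrm{He}_a$ is the monic Hermite polynomial of degree $a$ for the standard Gaussian law. Since $\E[\mathrm{He}_a(\zeta_1)e^{\ii z\zeta_1}]=(\ii z)^ae^{-z^2/2}$, we have
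$$\E\big[H(\zeta)e^{\ii w^\top\zeta}\big]=Q(\ii w)^{L+1}\,\E e^{\ii w^\top\zeta}.$$
As $\zeta$ is independent of the $g_l$, \eqref{deriv} becomes
$$\partial_s\phi_s(w)=\E\big[\Lambda_se^{\ii w^\top V_s}\big],\qquad \Lambda_s=\frac12\sum_l\dot t_l\,t_l^L\,g_l^\top H(\zeta)g_l ,$$
and $\Lambda_s$ does not depend on $w$. A finite signed measure is determined by its Fourier transform. Hence, for every Borel set $E$,
$$\P(V_{s_0}\in E)-\P(V_0\in E)=\int_0^{s_0}\E\big[\Lambda_s\mathbf 1\{V_s\in E\}\big]\,ds .$$

For fixed $g$, the variable $g^\top H(\zeta)g$ is the orthogonal projection of $g^\top Q(\zeta)^{L+1}g$ onto the span of the Hermite products of total degree $L+1$. Its second moment is thus at most $|g|^4\,\E\|Q(\zeta)\|_\infty^{p}$. Since $\E|g_l|^2=k$, Lemma \ref{path} gives
$$\int_0^{s_0}\E|\Lambda_s|\,ds\le k\big(\E\|Q(\zeta)\|_\infty^p\big)^{1/2}.$$
Finally, $\|Q(\zeta)\|_\infty\le\|F^\top\Xi G\|_\infty/(2\omega)$. Averaging over the design and using Jensen's inequality, we bound the total variation distance by $k2^{-L-1}\le1/(16m)$.
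\end{proof}

Applying Theorem \ref{imit} repeatedly turns an almost null direction of the design into a lower bound on $\mathcal A(r)$.

\begin{theorem}\label{general}
Let $x,y$ be unit vectors, and let
$$\Delta=S-\sum_{j=1}^LF_jG_j^\top,$$
where $\rank(S)\le1$ and the fixed matrices $F_j,G_j$, possibly zero, have at most $m^2$ columns. Suppose that $\omega>0$ and $\beta\ge1$ satisfy, for all $j$,
$$\|F_j^\top\Xi G_j\|_{\infty,p}\le\omega,\qquad\|F_j\|_\infty\|G_j\|_\infty\le\beta|x^\top\Delta y|,\qquad\|\Delta\|_\LP\le\omega/r .$$
If $2^{14}\beta^2L^6\le r\le m$, then every estimator $\hat T$ satisfies
$$\sup_{A_0\in\mathcal A(r)}\P_{A_0}\left(|\hat T-x^\top A_0y|\ge\frac{\sigma r\,|x^\top\Delta y|}{128L^3\omega\sqrt n}\right)\ge\frac14 .$$
\end{theorem}

\begin{proof}
We may assume $x^\top\Delta y\ne0$. Let $h=\lfloor(r-1)/L^2\rfloor\ge r/(2L^2)$. For each $j$, take $h$ copies of the process $Z_s$ of Theorem \ref{imit} associated with $(F_j,G_j,\omega)$, all copies being independent. Let $W_s$ be the sum of these $hL$ processes, and set
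$$\tau=hs_0\gamma\ge\frac{\gamma r}{8L^3},\qquad W=W_0+\tau S,\qquad W'=W_{s_0}.$$
Both $W$ and $W'$ belong to $\mathcal A(r)$, and $\E W-\E W'=\tau\Delta$.

Adding an independent random matrix to the parameter acts on the data as a Markov kernel, so it does not increase total variation distances. We can therefore apply Theorem \ref{imit} to the $hL\le m$ summands one at a time. This gives $\TV(\P_{W'},\P_{W-\tau\Delta})\le1/16$. By convexity and Pinsker's inequality,
$$\TV(\P_{W-\tau\Delta},\P_W)\le\frac{\sqrt n\,\tau\|\Delta\|_\LP}{2\sigma}=\frac{h\|\Delta\|_\LP}{32L\omega}\le\frac1{16}.$$
Hence the two error probabilities of any test between $\P_W$ and $\P_{W'}$ add up to at least $7/8$.

The means of $x^\top Wy$ and $x^\top W'y$ are at distance $d=\tau|x^\top\Delta y|$. Up to an additive constant, each of these variables is a sum of at most $r$ independent terms $\gamma t\,(x^\top F_jg)(g^\top G_j^\top y)$ with $|t|\le1$. Its variance is at most
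$$2r\gamma^2\beta^2|x^\top\Delta y|^2\le128L^6\beta^2d^2/r\le d^2/128 .$$
So it deviates from its mean by $d/4$ or more with probability at most $1/8$. Suppose that $\P_{A_0}(|\hat T-x^\top A_0y|\ge d/4)\le1/4$ on $\mathcal A(r)$. Then the test that selects the mean closer to $\hat T$ has error probabilities adding up to at most $3/4$, a contradiction. It remains to note that $d/4$ is at least the threshold in the statement.
\end{proof}

When $\kappa_1'$ is bounded, a suitable decomposition comes from the singular value decomposition (SVD), and we obtain a bound for each individual bilinear form.

\begin{corollary}\label{leverage}
Let the design be deterministic, with linear span $\mathcal R$. Let $x,y$ be unit vectors whose leverage $\ell=\|P_{\mathcal R}(xy^\top)\|_2^2$ lies in $(0,1/2]$. If $C\log^6m\le r\le m$, then
$$\inf_{\hat T}\sup_{A_0\in\mathcal A(r)}\P_{A_0}\left(|\hat T-x^\top A_0y|\ge\frac{c\,\sigma r}{\kappa_1'\sqrt{n\ell}\,\log^{7/2}m}\right)\ge\frac14 .$$
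\end{corollary}

\begin{proof}
Take $S=xy^\top$, $B=P_{\mathcal R}(S)$ and $\Delta=S-B$. Then $\|\Delta\|_\LP=0$ and $x^\top\Delta y=1-\ell\ge1/2$. Put the singular values of $B$ not exceeding $\sqrt{\ell/m}$ in one group, and split the others into dyadic groups. There are at most $L$ groups. If a group has $k$ elements and its largest one is $s$, then $s\sqrt k\le2\sqrt\ell$. Write the corresponding part of the SVD as $UDV^\top$, and take $F=UD^{1/2}$, $G=VD^{1/2}$. For the Gaussian matrix $U^\top\Xi V$, both terms of the maximum in \eqref{nck} are at most $\kappa_1'\sqrt k$. Thus Theorem \ref{general} applies with $\omega=C\kappa_1'\sqrt{p\ell}$ and $\beta=2$.
\end{proof}

The leverages of the $m^2$ entries add up to at most $n$. So if $\kappa_1'\le2$, $n\le m^2/20$ and $r\ge C\log^6m$, at least nine entries in ten have minimax error $\sigma rm/n$ or more, up to a logarithmic factor.

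\section{Optimal rates with the spectral norm}\label{s4}

Corollary \ref{leverage} is weak for designs such as those of Example 3, where $\kappa_1'\ge m/\sqrt n$. We now remove all regularity requirements on deterministic designs. The argument also covers random designs that stay in a fixed subspace.

\begin{assumption}\label{design}
The matrices $X_i$ lie in a fixed subspace $\mathcal R$ of dimension $N$, with $1\le N\le m^2/2$, and one of the following holds.
\begin{itemize}
\item[(a)] The design is deterministic and satisfies \eqref{energy}.
\item[(b)] The design is random, and almost surely $\frac1n\sum_iX_iX_i^\top\preceq mI$ and $\frac1n\sum_iX_i^\top X_i\preceq mI$.
\end{itemize}
\end{assumption}

The span of a deterministic design has dimension at most $n$, so the restriction on $N$ can always be met in case (a) when $n\le m^2/2$. Case (b) includes random sampling from a list of $N$ matrices as in Example 2. The following theorem is our main result.

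\begin{theorem}\label{lower}
Let Assumption \ref{design} hold and let $1\le r\le m$.
\begin{itemize}
\item[(i)] For every $2\le q\le\infty$,
$$\inf_{\hat A}\sup_{A_0\in\mathcal A(r)}\P_{A_0}\left(\|\hat A-A_0\|_q\ge c\,\sigma\Big(r^{1/q}\sqrt{\frac mn}+\frac{rm}{\sqrt{nN}\,\log^{9/2}m}\Big)\right)\ge\frac14 .$$
\item[(ii)] If $r\ge C\log^8m$, there are unit vectors $x,y$ such that
$$\inf_{\hat T}\sup_{A_0\in\mathcal A(r)}\P_{A_0}\left(|\hat T-x^\top A_0y|\ge\frac{c\,\sigma rm}{\sqrt{nN}\,\log^{9/2}m}\right)\ge\frac14 .$$
\end{itemize}
\end{theorem}

We turn to the upper bounds. They combine the optimality condition used in \cite{Lou} with the restricted isometry arguments of \cite{CP} and the usual one-step correction, as in \cite{CLR,CK}. Define
$$\tilde A=\hat A^\lambda+\frac1n\sum_{i=1}^n\big(Y_i-\langle X_i,\hat A^\lambda\rangle\big)X_i .$$

\begin{theorem}\label{upper}
There are absolute constants $C_0,C_1$ such that the following holds for $n\ge C_0rm$ and $\lambda=C_1\sigma\sqrt{m/n}$.
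\begin{itemize}
\item[(i)] All but a fraction $e^{-3m}$ of the sign designs, regarded as deterministic designs, have the following property. With probability at least $1-e^{-3m}$, for all $A_0\in\mathcal A(r)$ and $2\le q\le\infty$,
$$\|\hat A^\lambda-A_0\|_q\le C\sigma\Big(r^{1/q}\sqrt{\frac mn}+\frac{rm}n\Big),\qquad\|\tilde A-A_0-\mathbf M\|_\infty\le C\sigma\frac{rm}n .$$
Moreover, $x^\top\mathbf My$ is a centered Gaussian variable of variance at most $2\sigma^2/n$ for all unit $x,y$.
\item[(ii)] If the entries of the $X_i$ are independent uniform random signs, there is an estimator $\check A$ such that, for each $A_0\in\mathcal A(r)$, with probability at least $1-e^{-m}$ over the design and the noise,
$$\|\check A-A_0\|_\infty\le C\sigma\sqrt{m/n}.$$
\end{itemize}
\end{theorem}

Let $\psi_q$ be the infimum of all $t$ for which some deterministic design satisfying \eqref{energy} and some estimator achieve $\sup_{A_0\in\mathcal A(r)}\P_{A_0}(\|\hat A-A_0\|_q\ge t)<1/4$. The last two theorems determine $\psi_q$ up to a logarithmic factor.

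\begin{corollary}\label{rate}
If $C_0rm\le n\le m^2/2$ and $2\le q\le\infty$, then
$$c\,\sigma\Big(r^{1/q}\sqrt{\frac mn}+\frac{rm}{n\log^{9/2}m}\Big)\le\psi_q\le C\sigma\Big(r^{1/q}\sqrt{\frac mn}+\frac{rm}n\Big).$$
\end{corollary}

In this range, and up to logarithms, the classical rate $\sigma r^{1/q}\sqrt{m/n}$ is attainable by a deterministic design exactly when $n\gtrsim r^{2-2/q}m$. At $n\asymp C_0rm$, every deterministic design has spectral norm error at least $c\sigma/\log^{9/2}m$, while the random design achieves $C\sigma/\sqrt r$. The two statements are compatible because the unfavorable matrices depend on the design. Theorem \ref{upper}(i) also shows that Theorem \ref{lower}(ii) is sharp up to the logarithm for $N=n\geq C_0rm$, since $n^{-1/2}\le rm/n$ when $n\le m^2$.

These results have the following limits. Some restriction on $N$ is needed, because a complete orthogonal design gives the rank-free rate with $n=m^2$. We do not know the correct power of the logarithm, and for $r\lesssim\log^9m$ Corollary \ref{rate} gives only the classical lower bound. For $m_1\times m_2$ matrices, Theorem \ref{lower} can be applied to a square submatrix, but we do not determine the rate for very unbalanced shapes. Finally, the entries of matrices in $\mathcal A(r)$ are unbounded, so the theorem has no new content for matrix completion, where an unobserved entry already makes the model unidentifiable.

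\section{Proofs}\label{s5}

\subsection{Proof of Lemma \ref{path}}\label{s51}

Equip the polynomials of degree at most $L$ with the supremum norm on $[-1,1]$, and let $\mathcal Df(z)=(f(z)-f(0))/z$. For $|z|\le1/2$, Bernstein's inequality $|f'(z)|\le L\|f\|/\sqrt{1-z^2}$ gives $|\mathcal Df(z)|\le2L\|f\|$. For $1/2\le|z|\le1$ we have $|\mathcal Df(z)|\le4\|f\|$. Hence $\|\mathcal D\|\le2L$.

Let $f_0$ be the Chebyshev polynomial of degree $L$ and put $f_s=e^{-s\mathcal D}f_0$. The leading coefficient of $f_s$ does not depend on $s$, and $\|f_s-f_0\|\le e^{1/2}-1<1$ for $0\le s\le s_0$. At the points $z_j=\cos(j\pi/L)$, $0\le j\le L$, we have $f_0(z_j)=(-1)^j$, so $f_s$ alternates in sign there. Thus $f_s$ has exactly one root $t_l(s)$ in each interval $(z_l,z_{l-1})$. These roots are simple, hence smooth in $s$.

Dividing the equation $\partial_sf_s=-\mathcal Df_s$ by $f_s$, we obtain
$$\sum_{l=1}^L\frac{\dot t_l}{z-t_l}=\frac1z-\frac{f_s(0)}{zf_s(z)} .$$
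As $z\to\infty$, the right side is $z^{-1}+O(z^{-L-1})$. Expanding the left side in powers of $1/z$ gives the first two claims. Since $L$ is even, $0$ is one of the points $z_j$, so $f_s(0)\ne0$ and $t_l\ne0$. Taking residues, we get $\dot t_l=-f_s(0)/(t_lf_s'(t_l))\ne0$. Each $t_l$ is therefore monotone, and its total variation is at most $z_{l-1}-z_l$. These lengths add up to $2$. \qed

\subsection{An intermediate result}

The projector onto the span of a design may be concentrated on a few rows or columns. The next lemma repairs this by shrinking a small number of directions. It is a two-sided matrix version of the reweighting of leverage scores in \cite{Coh}.

\begin{lemma}\label{balance}
Let $R_1,\dots,R_N\in\R^{m\times m}$ and $\nu,\eta>0$. There are matrices $0\prec D_1,D_2\preceq I$ with $\rank(I-D_1),\rank(I-D_2)\le N/\nu$, and a self-adjoint operator $P$ on $\R^{m\times m}$ with $0\preceq P\preceq I$ and $\tr P\le N$, such that for all $x\in\R^m$ and $A\in\R^{m\times m}$,
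\begin{gather}
\sum_{j=1}^m\|P(xe_j^\top)\|_2^2\le\nu|x|^2,\qquad\sum_{j=1}^m\|P(e_jx^\top)\|_2^2\le\nu|x|^2,\label{bal1}\\
\sum_{k=1}^N\big\langle D_1^{1/2}R_kD_2^{1/2},\,A-P(A)\big\rangle^2\le\eta\|A\|_2^2 .\label{bal2}
\end{gather}
\end{lemma}

\begin{proof}
For $0\prec D_1,D_2\preceq I$, let $R_k'=D_1^{1/2}R_kD_2^{1/2}$ and let $\Gamma$ be the Gram matrix of the $R_k'$, so that $\Gamma_{kk'}=\tr(R_k^\top D_1R_{k'}D_2)$. The function
$$\Psi(D_1,D_2)=\nu\log\det D_1+\nu\log\det D_2-\log\det(\eta I+\Gamma)$$
tends to $-\infty$ when $D_1$ or $D_2$ approaches a singular matrix. It therefore attains its maximum, and we fix a maximizer. Let $\mathcal L(A)=(\langle R_k',A\rangle)_{k\le N}$ and $P=\mathcal L^*(\eta I+\Gamma)^{-1}\mathcal L$. Since $\Gamma=\mathcal L\mathcal L^*$, we have $0\preceq P\preceq I$ and $\tr P\le N$. The singular values of $\mathcal L(I-P)$ have the form $\eta s/(\eta+s^2)\le\sqrt\eta$, which proves \eqref{bal2}.

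Define $\Sigma=\sum_{k,k'}[(\eta I+\Gamma)^{-1}]_{kk'}R_k'R_{k'}'^\top$. Then
$$x^\top\Sigma x=\sum_j\langle xe_j^\top,P(xe_j^\top)\rangle,$$
so $\Sigma\succeq0$ and $\tr\Sigma=\tr P\le N$. For symmetric $J$, replace $D_1$ by $D_1^{1/2}(I+\varepsilon J)D_1^{1/2}$. The derivative of $\Psi$ at $\varepsilon=0$ equals $\tr[J(\nu I-\Sigma)]$. It must be nonpositive whenever the perturbation is admissible for small $\varepsilon>0$.

The choice $J=-xx^\top$ is admissible and gives $\Sigma\preceq\nu I$. As $P^2\preceq P$, the first inequality in \eqref{bal1} follows. The orthogonal projector $J$ onto the range of $I-D_1$ is also admissible, and gives $\nu\rank(I-D_1)\le\tr\Sigma\le N$. The argument for $D_2$ is the same.
\end{proof}

\subsection{Control of the stochastic term}

We need to write $P(uv^\top)$ as a short sum of products $FG^\top$ for which $F^\top\Xi G$ is small. The SVD of $P(uv^\top)$ is hard to use without a bound on $\kappa_1'$, so we decompose the operator $P$ itself.

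\begin{lemma}\label{split}
Let $T$ be a linear operator on $\R^{m\times m}$, with array $T_{abij}=\langle e_ae_b^\top,T(e_ie_j^\top)\rangle$. Suppose that the four flattenings with one index against the other three have spectral norm at most $1$. Let $u,v$ be independent standard Gaussian vectors in $\R^m$. Then $T(uv^\top)$ is a sum of at most $L$ terms $FG^\top$, where $F,G$ are functions of $(u,v)$ with at most $m^2$ columns, and each term satisfies
$$\big(\E\,\|F\|_\infty^p\|G\|_\infty^p\big)^{1/p}\le Cp\sqrt m,\qquad\|F^\top YG\|_{\infty,p}\le Cp\,\|Y\|_\infty$$
for every fixed $Y\in\R^{m\times m}$.
\end{lemma}

\begin{proof}
The SVD of $T_{ai|bj}$ reads
$$T_{abij}=\sum_ls_l\,(K_l)_{ai}(K_l')_{bj},$$
where $(K_l)$ and $(K_l')$ are orthonormal families in $\R^{m\times m}$. The Gram matrices of the four flattenings in the hypothesis are
\begin{equation}\label{gram}
\sum_ls_l^2K_lK_l^\top,\quad\sum_ls_l^2K_l^\top K_l,\quad\sum_ls_l^2K_l'K_l'^\top,\quad\sum_ls_l^2K_l'^\top K_l',
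\end{equation}
so each of them is $\preceq I$. Taking traces gives $s_l\le\sqrt m$. Also, every partial sum of the SVD again satisfies the hypothesis of the lemma.

Let $T^{(1)}$ be the sum of the terms with $s_l>1$. Next, take the SVD of $(T-T^{(1)})_{aj|bi}$, to which the same remarks apply, and let $T^{(2)}$ be the sum of its terms with singular value greater than $1$. Put $T^{(0)}=T-T^{(1)}-T^{(2)}$.

\smallskip
\emph{The part $T^{(0)}$.} We take $F=T^{(0)}(uv^\top)$ and $G=I$. The flattenings $a|bij$, $aij|b$ and $aj|bi$ of $T^{(0)}$ have norm at most $1$ by construction. So does the flattening $ai|bj$ of $T-T^{(1)}$. Write $T^{(2)}_{abij}=\sum_l\tilde s_l(\tilde K_l)_{aj}(\tilde K_l')_{bi}$ with $\tilde s_l>1$. Up to a permutation of columns, $T^{(2)}_{ai|bj}$ equals $\sum_l\tilde s_l\tilde K_l\otimes\tilde K_l'^\top$. By the Cauchy--Schwarz inequality, its norm is at most
$$\Big\|\sum_l\tilde s_l\tilde K_l\tilde K_l^\top\Big\|_\infty^{1/2}\Big\|\sum_l\tilde s_l\tilde K_l'\tilde K_l'^\top\Big\|_\infty^{1/2}\le1,$$
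where we used $\tilde s_l\le\tilde s_l^2$ and the analogue of \eqref{gram}. Thus $\|T^{(0)}_{ai|bj}\|_\infty\le2$. Now \eqref{nck2} gives $\|F\|_{\infty,p}\le Cp$, which implies both claims for this term.

\smallskip
\emph{The part $T^{(1)}$.} Split the indices into groups $\{l:s/2<s_l\le s\}$, $s=2,4,8,\dots$ At most $\lceil\frac12\log_2m\rceil$ groups are nonempty, and for these $s\le2\sqrt m$. Fix one group, and let $l,l'$ range over it. Put $U_l=\sqrt{s_l}K_l$ and $V_l=\sqrt{s_l}K_l'$. Let $F$ have columns $U_lu$ and let $G$ have columns $V_lv$. The group contributes $FG^\top$ to $T(uv^\top)$. By \eqref{gram} and orthogonality,
\begin{equation}\label{three}
\sum_lU_lU_l^\top\preceq\frac2sI,\qquad\sum_lU_l^\top U_l\preceq\frac2sI,\qquad\Big\|\sum_lz_lU_l\Big\|_2^2\le s|z|^2\quad\text{for all }z,
\end{equation}
and the same holds for the $V_l$. In particular $\E FF^\top\preceq I$ and $\E F^\top F\preceq sI$. By \eqref{nck}, $\|F\|_{\infty,p}\le C\sqrt{ps}$, and likewise for $G$. Since $F$ and $G$ are independent, the first claim follows.

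For the second claim let $\|Y\|_\infty\le1$. We have $(F^\top YG)_{ll'}=\sum_{i,j}M_{ll'ij}u_iv_j$ with $M_{ll'ij}=(U_l^\top YV_{l'})_{ij}$. We bound the four flattenings in \eqref{nck2} by means of \eqref{three}.
\begin{itemize}
\item $M_{li|l'j}$ is the product of the block column $(U_l^\top)_l$, the matrix $Y$ and the block row $(V_{l'})_{l'}$. Its norm is at most $2/s$.
\item $M_{lij|l'}$ maps $z$ to the family $\big(U_l^\top Y\sum_{l'}z_{l'}V_{l'}\big)_l$, whose squared norm is at most $(2/s)\,s|z|^2$. Its norm is at most $\sqrt2$. By symmetry, the same holds for $M_{l|l'ij}$.
\item $M_{lj|l'i}$ maps a family of vectors $(x_{l'})$ to the family $w_l=\sum_{l'}V_{l'}^\top Y^\top U_lx_{l'}$. Here
$$\sum_l|w_l|^2\le\frac2s\sum_{l,l'}|U_lx_{l'}|^2\le\frac4{s^2}\sum_{l'}|x_{l'}|^2,$$
so its norm is at most $2/s$.
\end{itemize}
Hence $\|F^\top YG\|_{\infty,p}\le Cp$.

\smallskip
The part $T^{(2)}$ is treated like $T^{(1)}$, with $u$ and $v$ exchanged. The total number of terms is at most $\log_2m+3\le L$.
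\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We first prove (ii), by constructing a matrix $\Delta$ to which Theorem \ref{general} applies.

\smallskip
\emph{Step 1: removing directions of high energy.} In case (a), let $E_1$ and $E_2$ be the spectral projectors of $\frac1n\sum_iX_iX_i^\top$ and $\frac1n\sum_iX_i^\top X_i$ for the eigenvalues not exceeding $8m$. By \eqref{energy}, both have rank at least $7m/8$. In case (b), let $E_1=E_2=I$. In either case \eqref{energy} holds almost surely, and \eqref{nck}, applied conditionally on the design, gives
\begin{equation}\label{noise}
\|E_1\Xi E_2\|_{\infty,p}\le C\sqrt{pm}.
\end{equation}

\emph{Step 2: an almost null direction.} Let $R_1,\dots,R_N$ be an orthonormal basis of $\mathcal R$. Apply Lemma \ref{balance} to the matrices $E_1R_kE_2$, with $\nu=8N/m$ and with $\eta$ to be chosen below. None of the constants that follow depends on $\eta$. Define the contractions $\Theta_1=D_1^{1/2}E_1$ and $\Theta_2=D_2^{1/2}E_2$. For independent standard Gaussian vectors $u,v$, set
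$$\Delta=\Theta_1^\top\big(uv^\top-P(uv^\top)\big)\Theta_2 .$$
By \eqref{bal2}, $\sum_k\langle R_k,\Delta\rangle^2\le\eta|u|^2|v|^2$. Since $X_i\in\mathcal R$, it follows from \eqref{energy} that, for each value of $(u,v)$,
\begin{equation}\label{null}
\|\Delta\|_\LP\le m\sqrt\eta\,|u||v| .
\end{equation}

\emph{Step 3: the matrix $\Delta$ is large.} For $i=1,2$, let $O_i$ be the orthogonal projector onto the space of vectors fixed by both $E_i$ and $D_i$. Its rank is at least $3m/4$, and $\Theta_iO_i=O_i$. The matrix $uv^\top$ is centered with identity covariance in $\R^{m\times m}$. Therefore
$$\E\big[(O_1u)^\top\Delta\,O_2v\big]=\E\big\langle O_1uv^\top O_2,(I-P)(uv^\top)\big\rangle\ge\rank(O_1)\rank(O_2)-\tr P\ge\frac{m^2}{16}.$$
Let $\mathcal E$ be the event $\|\Delta\|_\infty\ge m/32$. As $\|\Delta\|_\infty\le|u||v|$ and $\E|u|^4=m^2+2m\le2m^2$, we get
$$\frac{m^2}{16}\le\E\big[|u||v|\,\|\Delta\|_\infty\big]\le\frac{m^2}{32}+2m^2\,\P(\mathcal E)^{1/2}.$$
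Thus $\P(\mathcal E)\ge2^{-12}$.

\smallskip
\emph{Step 4: decomposition.} By \eqref{bal1}, the flattenings of $P/\sqrt\nu$ that isolate $i$ or $j$ have norm at most $1$. Since $P$ is self-adjoint, so do those that isolate $a$ or $b$. Lemma \ref{split} gives $P(uv^\top)=\sqrt\nu\sum_{j\le L}\bar F_j\bar G_j^\top$. Hence $\Delta=S-\sum_{j\le L}F_jG_j^\top$ with
$$S=\Theta_1^\top uv^\top\Theta_2,\qquad F_j=\sqrt\nu\,\Theta_1^\top\bar F_j,\qquad G_j=\Theta_2^\top\bar G_j .$$
Apply the bounds of Lemma \ref{split} conditionally on $Y=\Theta_1\Xi\Theta_2^\top$, and then use \eqref{noise}. As $\nu m=8N$, we obtain
$$\E\|F_j^\top\Xi G_j\|_\infty^p\le\big(Cp^{3/2}\sqrt N\big)^p,\qquad\E\,\|F_j\|_\infty^p\|G_j\|_\infty^p\le\big(Cp\sqrt N\big)^p,$$
where the expectations include $u$ and $v$. Let $K$ be a large absolute constant. By Markov's inequality, the bounds
$$\E\big[\|F_j^\top\Xi G_j\|_\infty^p\,\big|\,u,v\big]^{1/p}\le Kp^{3/2}\sqrt N,\qquad\|F_j\|_\infty\|G_j\|_\infty\le Kp\sqrt N,\qquad|u||v|\le Km$$
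hold for all $j$, except with probability at most $2L(C/K)^p+1/K<2^{-12}$. We fix a value of $(u,v)$ in $\mathcal E$ for which they hold.

Let $x,y$ be the leading singular vectors of $\Delta$, so that $x^\top\Delta y\ge m/32$. Take
$$\omega=Kp^{3/2}\sqrt N,\qquad\beta=32Kp,\qquad\eta=m^{-6}.$$
By \eqref{null}, $\|\Delta\|_\LP\le K/m\le\omega/r$. The condition $r\ge2^{14}\beta^2L^6$ holds when $r\ge C\log^8m$. Theorem \ref{general} now gives (ii).

\smallskip
\emph{Step 5: proof of (i).} We first obtain the classical term. There is a fixed set of $r$ columns on which the average squared Frobenius norm of the $X_i$ is at most $rm$. In case (a), take the $r$ columns of least energy. In case (b), any $r$ columns will do. Let the entries of $A_0$ be independent $\mathcal N(0,\sigma^2/n)$ in these columns and zero elsewhere.

The posterior law of these $rm$ entries is Gaussian with covariance $(\sigma^2/n)(I+\hat\Sigma)^{-1}$, where $\hat\Sigma\succeq0$ and $\tr\hat\Sigma\le rm$. At least half of its eigenvalues are thus at least $\sigma^2/(3n)$. By Anderson's lemma, the squared Frobenius error of any estimator on these columns stochastically dominates $\sigma^2\chi^2_{\lceil rm/2\rceil}/(3n)$. It therefore exceeds $c\sigma^2rm/n$ with probability at least $1/2$. A matrix with $r$ columns satisfies $\|\cdot\|_q\ge r^{1/q-1/2}\|\cdot\|_2$, and deleting columns does not increase $\|\cdot\|_q$. This gives the lower bound $c\sigma r^{1/q}\sqrt{m/n}$.

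If $r\ge C\log^8m$, we combine this with (ii), using $\|\hat A-A_0\|_q\ge|x^\top(\hat A-A_0)y|$. Suppose now that $r<C\log^8m$. If $N\ge rm$, then $rm/\sqrt N\le\sqrt{rm}\le C\sqrt m\log^4m$, so the second term in (i) is at most a constant times the first. If $N<rm$, some nonzero matrix supported on $r$ columns is orthogonal to $\mathcal R$. All its multiples lie in $\mathcal A(r)$ and generate the same data, so (i) holds with any threshold. \qed

\subsection{Proof of Theorem \ref{upper}}

(i) For a deterministic design, let
$$\delta=\sup\big\{|\langle A,B\rangle_\LP-\langle A,B\rangle|:\ A,B\in\mathcal A(r),\ \|A\|_2=\|B\|_2=1\big\}.$$
The unit Frobenius sphere of $\mathcal A(r)$ has a $1/8$-net with at most $72^{(2m+1)r}$ points \cite[Lemma 3.1]{CP}. A matrix of rank at most $2r$ is a sum of two mutually orthogonal elements of $\mathcal A(r)$, so $\delta$ is at most twice the corresponding maximum over the net. For random signs, $\langle X_i,A\rangle\langle X_i,B\rangle$ is sub-exponential with mean $\langle A,B\rangle$. Bernstein's inequality and the union bound show that all but a fraction $e^{-3m}$ of the sign designs satisfy
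$$\delta\le C\sqrt{rm/n}\le1/10,$$
provided that $C_0$ is large enough. Fix such a design. For unit $x,y$, the variance of $x^\top\mathbf My$ is at most $(1+\delta)\sigma^2/n$. A net argument on the sphere gives $\|\mathbf M\|_\infty\le\lambda/4$ with probability at least $1-e^{-3m}$, if $C_1$ is large enough. We work on this event.

Put $\Delta=\hat A^\lambda-A_0$. Split its SVD into consecutive blocks $\Delta_1,\Delta_2,\dots$ of $r$ singular values, in decreasing order. Comparing the objective in \eqref{est} at $\hat A^\lambda$ and at $A_0$ gives $\|\hat A^\lambda\|_1\le\|A_0\|_1+\|\Delta\|_1/2$. Mirsky's inequality for singular values gives $\|\hat A^\lambda\|_1\ge\|A_0\|_1+\|\Delta\|_1-2\|\Delta_1\|_1$. Hence $\|\Delta\|_1\le4\|\Delta_1\|_1$. It follows that $\|\Delta\|_q\le4^{1/q}\|\Delta_1\|_q$ and
$$\sum_j\|\Delta_j\|_2\le\|\Delta_1\|_2+\|\Delta\|_1/\sqrt r\le5\|\Delta_1\|_2 .$$
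Thus, for all $U\in\mathcal A(r)$,
\begin{equation}\label{rip}
|\langle\Delta,U\rangle-\langle\Delta,U\rangle_\LP|\le5\delta\|\Delta_1\|_2\|U\|_2 .
\end{equation}
The optimality condition for \eqref{est} gives $|\langle\Delta,U\rangle_\LP|\le(\|\mathbf M\|_\infty+\lambda/2)\|U\|_1\le\lambda\|U\|_1$.

Taking $U=\Delta_1$ in these two inequalities, we get $\|\Delta_1\|_2\le2\lambda\sqrt r$. Next, take $U$ with the singular vectors of $\Delta_1$, of unit norm in the dual of $\|\cdot\|_q$, and such that $\langle\Delta,U\rangle=\|\Delta_1\|_q$. Then $\|U\|_1\le r^{1/q}$ and $\|U\|_2\le1$, so
$$\|\Delta\|_q\le2\lambda\big(r^{1/q}+10\delta\sqrt r\big).$$
This is the first bound. The second follows from \eqref{rip} with $U$ of rank one, because
$$\langle\tilde A-A_0-\mathbf M,U\rangle=\langle\Delta,U\rangle-\langle\Delta,U\rangle_\LP .$$

(ii) Compute the estimator of part (i) from the first $\lfloor n/2\rfloor$ observations, treating their design as deterministic, and call it $\hat A$. After increasing $C_0$, part (i) shows that $\Delta=\hat A-A_0$ satisfies $\|\Delta\|_2\le C\sigma$ with probability at least $1-2e^{-3m}$. Let
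$$\check A=\hat A+\frac1{\lceil n/2\rceil}\sum_{i>n/2}\big(Y_i-\langle X_i,\hat A\rangle\big)X_i .$$
Condition on the first half of the sample. For unit $x,y$, the variable $x^\top(\check A-A_0)y$ is the average of the independent centered variables
$$\big(\xi_i-\langle X_i,\Delta\rangle\big)\,x^\top X_iy+x^\top\Delta y,$$
whose sub-exponential norms are at most $C\sigma$. Since $n\ge m$, Bernstein's inequality and a $1/4$-net of the sphere give $\|\check A-A_0\|_\infty\le C\sigma\sqrt{m/n}$ with probability at least $1-e^{-3m}$. The total probability of failure is at most $3e^{-3m}\le e^{-m}$. \qed

\end{document}
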